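\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,natbib,algorithm}
\usepackage[noend]{algorithmic}
\newcommand{\cS}{\mathcal S}\newcommand{\cA}{\mathcal A}\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}\newcommand{\cT}{\mathcal T}\newcommand{\cE}{\mathcal E}
\newcommand{\cZ}{\mathcal Z}\newcommand{\cB}{\mathcal B}\newcommand{\cN}{\mathcal N}
\newcommand{\cV}{\mathcal V}\newcommand{\cL}{\mathcal L}
\newcommand{\EE}{\mathbb E}\newcommand{\VV}{\mathbb V}\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\operatorname{Regret}}\newcommand{\tr}{\operatorname{tr}}
\newtheorem{thm}{Theorem}\newtheorem{lem}{Lemma}\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}\newtheorem{remark}{Remark}

\title{Doubly Logarithmic Policy Updates for Reinforcement Learning\\ with General Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

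\begin{document}
\maketitle

\begin{abstract}
Kong, Salakhutdinov, Wang and Yang showed that reinforcement learning with general function approximation needs only $\operatorname{poly}\log K$ policy updates in $K$ episodes. Later work reduced the number to about $dH\log K$, where $d$ is the dimension of the function class and $H$ is the horizon. We replace $\log K$ by $\log\log K$. Our algorithm keeps a policy until its returns fall short of its optimistic value by a fixed total amount. Under value completeness, it has the regret bound of GOLF and makes $O(dH\log\log K)$ updates. Under value closedness, a regression-based version has the best known regret for large $K$, up to logarithmic factors, and makes $O(dH\log(H\log K))$ updates. For linear MDPs of dimension $d$ and $K\ge\operatorname{poly}(d,H)$, it has regret $\widetilde O(d\sqrt{H^3K})$ and makes $O(dH\log\log K)$ updates. The last result matches both the regret lower bound, up to logarithmic factors, and the switching lower bound for deterministic policies, up to a constant.
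\end{abstract}

\section{Introduction}
Function approximation lets a reinforcement learning (RL) agent act well in states it has never seen. For a general function class, regret of order $\sqrt K$ in $K$ episodes is attainable when the class has bounded eluder dimension and satisfies \emph{value closedness} \citep{wang2020}, or has bounded Bellman eluder dimension and satisfies \emph{value completeness} \citep{jin2021}. These algorithms solve an optimization problem over all past data in every episode, and deploy a new policy each time.

\citet{kong2021} showed that almost all of these updates can be skipped. They sub-sample the data online and replan when the sub-sample changes, which happens $\widetilde O(d^2H)$ times. \citet{xiong2023} and \citet{zhao2024} made the count linear in the dimension. All three replan when the information in some direction has grown by a constant factor. Such a rule produces a factor $\log K$ even in a tabular problem, where $\log\log K$ is the right order \citep{qiao2022}. This raises the question:
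\emph{is a doubly logarithmic number of policy updates possible with function approximation, and does it cost any regret?}

We show that it is possible at essentially no cost in regret. An optimistic planner returns a policy together with a promised value. We add up the differences between the promise and the observed returns, and replan when this \emph{deficit} reaches a threshold of order $\sqrt K$. Table~\ref{tab} compares the resulting bounds with earlier ones. Our contributions are as follows.
\begin{itemize}
\item We bound the number of planner calls and the regret under this rule, for any optimistic planner whose errors obey an eluder-type constraint (Theorem~\ref{thm:frame}).
\item We improve both main regret theorems of \citet{kong2021}. Under closedness we reduce both the regret and the number of updates (Theorem~\ref{thm:closed}). Under completeness we keep their regret and need $O(dH\log\log K)$ updates, with $d$ the Bellman eluder dimension alone (Theorem~\ref{thm:complete}).
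\item For linear MDPs we obtain near-minimax regret and the optimal number of switches together (Theorem~\ref{thm:linear}). To our knowledge, no earlier algorithm for linear MDPs has $\widetilde O(\sqrt K)$ regret with $o(\log K)$ switches.
\end{itemize}

\begin{table}[h]\centering\small
\begin{tabular}{llll}\toprule
Setting & Reference & Regret & Policy updates\\\midrule
Closedness & \citet{kong2021} & $\widetilde O(\sqrt{d^2\iota\,\iota_{\cS\cA}H^4K})$ & $O(d\iota H\log^2K)$\\
& \citet{zhao2024} & $\widetilde O(\sqrt{d_{\rm gen}\iota H^3K})$ & $O(d_{\rm gen}H)$\\
& Theorem~\ref{thm:closed}, $\Lambda=H$ & $O(\sqrt{d\iota H^3K\log(2H)})$ & $O(dH\log(H\log K))$\\
& Theorem~\ref{thm:closed}, $\Lambda=1$ & $O(\sqrt{d\iota H^4K})$ & $O(dH\log\log K)$\\\midrule
Completeness & \citet{xiong2023} & $\widetilde O(\sqrt{d\iota H^4K})$ & $O(dH\log K)$\\
& Theorem~\ref{thm:complete} & $O(\sqrt{d\iota H^4K})$ & $O(dH\log\log K)$\\\midrule
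Linear MDP & \citet{he2023} & $\widetilde O(d\sqrt{H^3K})$ & $O(dH\log K)$\\
& Theorem~\ref{thm:linear} & $\widetilde O(d\sqrt{H^3K})$ & $O(dH\log\log K)$\\\bottomrule
\end{tabular}
\caption{Bounds for large $K$ and rewards in $[0,1]$ per step. In the three blocks, $d$ is the eluder, Bellman eluder and feature dimension respectively. $\iota$ and $\iota_{\cS\cA}$ are log-covering numbers of the function class and of the state-action space. The generalized eluder dimension $d_{\rm gen}$ has order $d\log K$ already for tabular classes.}\label{tab}
\end{table}

\subsection{Closely Related Work}
\paragraph{RL with Low Switching Cost.}
Doubly exponential schedules go back to bandits \citep{cesa2013}. For tabular MDPs, \citet{qiao2022} obtain $O(HSA\log\log K)$ switches of deterministic policies by policy elimination, and prove a matching lower bound. With randomized policies, \citet{zhang2022} need $O(H+\log\log K)$ batches. \citet{hu2026} use $O(H\log\log K)$ calls to model-estimation and mixture-planning oracles. Their regret is $\widetilde O(\sqrt K)$ for tabular MDPs but $\widetilde O(K^{3/4})$ for linear MDPs. The bound $O(dH\log K)$ for linear MDPs originates with \citet{gao2021} and \citet{wang2021}.

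Comparing collected rewards with an optimistic promise is an old idea. It has been used to reject state representations \citep{maillard2013}, to reject value functions \citep{jiang2017}, to detect non-stationarity \citep{wei2021} and to cut bad episodes short \citep{boone2023}. What we add is the choice of threshold and the proof that the test then fires so rarely.

\paragraph{RL with General Function Approximation.}
Our planner for completeness is GOLF \citep{jin2021}, unchanged. Our planner for closedness is optimistic value iteration with variance weights, following \citet{zhou2021}, \citet{agarwal2023}, \citet{he2023} and \citet{zhao2024}. It splits the noise around a reference value function, as in \citet{azar2017} and \citet{zhang2020}. Its warm-up uses the bonus as a reward \citep{wangrf2020} and needs $O(dH)$ deployments, as \citet{huang2022} do in the linear case. Our counting lemma is a capped version of the argument of \citet{russo2013}.

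\section{Preliminaries}
\subsection{Episodic Markov Decision Process}
An MDP has states $\cS$, actions $\cA$, horizon $H$, transition kernels $P_h$, deterministic rewards $r_h:\cS\times\cA\to[0,1]$ and a fixed initial state $s_1$. We write $z=(s,a)$. In episode $k$ the agent runs a deterministic Markov policy $\pi^k$, visits $z_1^k,\dots,z_H^k$ and collects the return $J_k=\sum_hr_h(z_h^k)$. Let $V_h^\pi$, $V_h^*$ and $Q_h^*$ be the usual value functions, and abbreviate $V^\pi=V_1^\pi(s_1)$ and $V^*=V_1^*(s_1)$. The number of episodes $K\ge16$ is known, and
\[\Reg(K)=\sum_{k=1}^K(V^*-V^{\pi^k}).\]
The switching cost is the number of $k$ with $\pi^{k+1}\ne\pi^k$.

\paragraph{Additional Notations.}
For $V:\cS\to\mathbb R$, let $P_hV(z)$ and $\VV_hV(z)$ be the mean and variance of $V(s')$ for $s'\sim P_h(\cdot\mid z)$, and let $\cT_hV=r_h+P_hV$. Given $Q=(Q_h)_{h\le H}$, put $V_h=\max_aQ_h(\cdot,a)$, $V_{H+1}=0$ and $\cE_h=Q_h-\cT_hV_{h+1}$. By telescoping, every policy $\pi$ satisfies
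\begin{equation}\label{eq:tele}
V_1(s_1)-V^\pi\ge\sum_h\EE_\pi\cE_h(z_h),\quad\text{with equality if $\pi$ is greedy for $Q$.}
\end{equation}
We write $[x]_0^a$ for $x$ clipped to $[0,a]$, and $x^+=\max\{x,0\}$. Throughout, $\delta\in(0,1/2)$, $d\ge1$, and $C_1$ is a sufficiently large absolute constant. We assume that the maxima and minima in the algorithms are attained.

\subsection{Function Class}
The agent is given a class $\cF$ of functions on $\cS\times\cA$ with $\|f\|_\infty\le B$, where $B\ge H$. It has finite sup-norm covering numbers $\cN(\cF,\alpha)$.

\begin{defn}[Eluder Dimension, \citealp{russo2013}]
For a class $\cG$ of functions on a set $X$, $\dim(\cG,\eps)$ is the largest length of a sequence $x_1,x_2,\dots$ in $X$ with the following property. For some $\eps'\ge\eps$, each $i$ has a $g\in\cG$ with $\sum_{j<i}g(x_j)^2\le\eps'^2$ and $|g(x_i)|>\eps'$. The eluder dimension of $\cF$ is $\dim_E(\cF,\eps)=\dim(\cF-\cF,\eps)$.
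\end{defn}

\section{Algorithmic Framework}
\subsection{The Deficit Test}
A \emph{planner} maps the data to functions $Q_h:\cS\times\cA\to[0,H+1]$. Algorithm~\ref{alg:main} calls it once per \emph{epoch}. The parameters are a dimension $d$, a confidence radius $\beta$, a number $\Lambda\in[1,H]$ that governs the sample weights, and $\ell\in[1,1+\log\Lambda]$. Without weights, $\Lambda=\ell=1$. We require
\begin{equation}\label{eq:req}
\beta\ge C_1H^2\log(K/\delta)/\Lambda,\qquad K\ge d\beta\Lambda^2,
\end{equation}
and set
\[
L=\ell+\log\log K,\qquad R=\frac1L\sqrt{\frac{\beta\ell K}{d}},\qquad n_{\max}=\Big\lceil\frac K{dHL}\Big\rceil.
\]

\begin{algorithm}[h]\caption{RL with a Deficit Test}\label{alg:main}
\begin{algorithmic}
\FOR{epoch $t=1,2,\dots$, while episodes remain}
\STATE $Q^t\gets\textbf{Planner}(\text{all data so far})$
\STATE $\pi_t\gets$ greedy policy of $Q^t$, and $U_t\gets\max_aQ_1^t(s_1,a)$
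\STATE Run $\pi_t$ until $\sum_{k\text{ in this epoch}}(U_t-J_k)\ge R$, or the epoch has $n_{\max}$ episodes, or no episodes remain
\ENDFOR
\end{algorithmic}\end{algorithm}

\subsection{Theoretical Guarantee}
Let $I_t$ be the set of episodes of epoch $t$, and let $\cE_h^t$ be the residuals of $Q^t$. We measure residuals at \emph{test points} $x_h^k$, chosen in one of two ways. Either $x_h^k=z_h^k$ for all $k,h$, or $x_h^k$ is the law of $z_h$ under $\pi^k$ for all $k,h$. In the second case $g(x)$ means $\EE_{z\sim x}g(z)$. Given classes $\cG_h$ on the possible test points, consider three conditions on a run.
\begin{itemize}
\item[(C1)] $U_t\ge V^*$ for all $t$.
\item[(C2)] There are \emph{scales} $c_h^k\ge1$ such that, for all $t$, $k\in I_t$ and $h$,
\[\cE_h^t(x_h^k)\le3\sup\Big\{|g(x_h^k)|:\ g\in\cG_h\cup\{0\},\ \sum_{i\in I_1\cup\dots\cup I_{t-1}}g(x_h^i)^2/c_h^i\le\beta\Big\}.\]
\item[(C3)] These scales lie in $[1,3\Lambda]\cup\{c_\infty\}$ for a single number $c_\infty$, and $\sum_{k,h}c_h^k\le25KH$.
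\end{itemize}

\begin{thm}\label{thm:frame}
Assume \eqref{eq:req} and $\dim(\cG_h,K^{-1/2})\le d$ for all $h$. Run Algorithm~\ref{alg:main} with $\ell=1+\log\Lambda$ for at most $K$ episodes. Outside an event of probability $2\delta$, conditions (C1)--(C3) imply that there are $O(dHL)$ epochs and that the regret is $O(H\sqrt{d\beta\ell K})$.
\end{thm}

The proof is in Appendix~\ref{pf:frame}. The idea is as follows. A policy with error $e$ survives for about $R/e$ episodes. After that, every function consistent with the data has error at most about $\sqrt{\beta e/R}$ on this policy. The eluder dimension therefore allows only about $d$ policies per step $h$ with error between $\sqrt{\beta e/R}$ and $e$. The map $e\mapsto\sqrt{\beta e/R}$ comes within a factor two of its fixed point after $O(\log\log K)$ iterations. Finally, each epoch costs about $R$ in regret.

\subsection{Computational Efficiency}
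The test maintains a single running sum and calls no oracle. The number of epochs bounds both the number of planner calls and the switching cost. Like \citet{kong2021}, we count the optimization problems solved on the full dataset, and treat the evaluation of bonuses separately (Appendix~\ref{sec:bonus}).

\section{Efficient RL Algorithm with Value Closedness}
\begin{assum}[Value Closedness]\label{as:closed}
$\cT_hV\in\cF$ for all $h$ and all $V:\cS\to[0,H]$.
\end{assum}
Each stored transition has a scale $c\ge1$ and enters the regression with weight $1/c$. For such a dataset $\cZ$, define
\[\|g\|_\cZ^2=\sum_{(z,c)\in\cZ}g(z)^2/c,\qquad w(z;\cZ,\beta)=\sup\{|g(z)|:g\in\cF-\cF,\ \|g\|_\cZ^2\le\beta\}.\]
\begin{assum}[Bonus Subroutine]\label{as:bonus}
There are an absolute constant $C_0$, a fixed finite class $\cB$ and a subroutine $\mathrm{Bonus}(\cZ,\beta)$ that returns a nonnegative function $b$. With probability $1-\delta$, all calls made by the algorithm satisfy $b\in\cB$ and $w(\cdot;\cZ,\beta/C_0)\le b\le w(\cdot;\cZ,\beta)$.
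\end{assum}
\citet{agarwal2023} and \citet{zhao2024} assume similar subroutines. In the setting of \citet{kong2021} this is no extra hypothesis, because their sampler provides one (Appendix~\ref{sec:bonus}).

\subsection{Algorithm Design}
Fix $\Lambda\in[1,H]$ and set
\begin{gather*}
\iota=\log\big(KH\cN(\cF,K^{-2})/\delta\big),\qquad\Gamma=\iota+\log|\cB|,\qquad\xi=K^{-1/32},\\
\beta=C_1H^2\iota/\Lambda,\qquad\beta_0=C_1H^2\Gamma,\qquad c_\infty=3\Gamma\Lambda,\qquad H_h=(1+\xi)(H+1-h).
\end{gather*}
Let $\cZ_h$ be the current step-$h$ dataset. The regression oracle computes
\[\widehat\cT_hV\in\arg\min_{f\in\cF}\sum_i\frac{\big(f(z_h^i)-r_h(z_h^i)-V(s_{h+1}^i)\big)^2}{c_h^i},\qquad\text{and we put }\widehat P_hV=\widehat\cT_hV-\widehat\cT_h0.\]

The algorithm starts with a short warm-up (Algorithm~\ref{alg:warm}). It explores until every policy has small expected uncertainty. It then fixes a reference function $\bar Q$ and a scale function $c_h(\cdot)$ for the rest of the run. The remaining episodes are played by Algorithm~\ref{alg:main} with Planner-A. A transition observed there at $z_h^k$ gets scale $c_h(z_h^k)$, and the warm-up data are kept.

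\begin{algorithm}[h]\caption{Warm-Up}\label{alg:warm}
\begin{algorithmic}
\STATE $W_{H+1}\gets0$, $\bar V_{H+1}\gets0$
\LOOP
\FOR{$h=H,\dots,1$}
\STATE $b_h^0\gets\mathrm{Bonus}(\cZ_h,\beta_0)$,\quad $Y_h\gets[\widehat P_hW_{h+1}+3b_h^0]_0^H$,\quad $W_h\gets\max_aY_h(\cdot,a)$
\ENDFOR
\STATE If $W_1(s_1)\le\xi$, leave the loop
\STATE Run the greedy policy of $Y$ for $\lceil K^{1/4}\rceil$ episodes (one \emph{round}); store the data with scale $c_\infty$
\ENDLOOP
\FOR{$h=H,\dots,1$}
\STATE $\bar Q_h\gets[\widehat\cT_h\bar V_{h+1}+b_h^0+\xi]_0^{H_h}$,\quad $\bar V_h\gets\max_a\bar Q_h(\cdot,a)$
\STATE $v_h\gets\big[H\widehat P_h(\bar V_{h+1}^2/H)-([\widehat P_h\bar V_{h+1}]_0^H)^2\big]_0^{H^2}$
\STATE $c_h(z)\gets2+\Lambda v_h(z)/H^2$ if $Y_h(z)\le1/(4\Gamma)$ ($z$ is \emph{settled}); otherwise $c_h(z)\gets c_\infty$
\ENDFOR
\end{algorithmic}\end{algorithm}

\begin{algorithm}[h]\caption{Planner-A}
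\begin{algorithmic}
\STATE $V_{H+1}\gets0$
\FOR{$h=H,\dots,1$}
\STATE $b_h\gets\mathrm{Bonus}(\cZ_h,\beta)$,\quad $Q_h\gets\min\{\bar Q_h,(\widehat\cT_hV_{h+1}+2b_h)^+\}$,\quad $V_h\gets\max_aQ_h(\cdot,a)$
\ENDFOR
\end{algorithmic}\end{algorithm}

\subsection{Theoretical Guarantee}
We call $K$ \emph{large} if $K\ge(2dHB\Gamma)^{C_2}$, where $C_2$ is a sufficiently large absolute constant.

\begin{thm}\label{thm:closed}
Let Assumptions~\ref{as:closed} and~\ref{as:bonus} hold, let $d\ge\dim_E(\cF,K^{-1/2})$, and let $K$ be large. Take $\ell=1+\log\Lambda$. With probability $1-O(\delta)$,
\[\Reg(K)=O\big(H^2\sqrt{d\iota K(1+\log\Lambda)/\Lambda}\big),\]
the switching cost is $O(dH(\log\Lambda+\log\log K))$, and the algorithm solves $O(dH^2(\log\Lambda+\log\log K))$ regressions on the full data.
\end{thm}

\begin{remark}
If all dimensions and log-covering numbers are $\widetilde O(d)$, the choice $\Lambda=H$ improves the regret in Theorem~2 of \citet{kong2021} from $\widetilde O(d^2H^2\sqrt K)$ to $\widetilde O(dH^{3/2}\sqrt K)$. The number of updates no longer depends on a covering number or on $\delta$.
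\end{remark}

\subsubsection{Proof Sketch of Theorem~\ref{thm:closed}}
The warm-up ends after $O(dH)$ rounds, and afterwards every policy visits settled pairs almost exclusively. At a settled pair, the next-state value of each later iterate is close to $\bar V$. The union bound over bonuses therefore applies only to a noise term of small variance, and $\Gamma$ does not enter $\beta$. The law of total variance gives (C3), and Theorem~\ref{thm:frame} applies. Appendix~\ref{pf:closed} has the details.

\section{Efficient RL Algorithm with Value Completeness}
In this section $\cF$ takes values in $[0,H+1]$. Let $\cF_h=\{f\in\cF:\|f\|_\infty\le H+1-h\}$ for $h\le H$, let $\cF_{H+1}=\{0\}$, and write $\cT_hf=\cT_h(\max_af(\cdot,a))$.
\begin{assum}[Completeness and Realizability]\label{as:complete}
$\cT_h\cF_{h+1}\subseteq\cF$ and $Q_h^*\in\cF$ for all $h$.
\end{assum}
Let $\cG_h=\{f-\cT_hf':f\in\cF_h,f'\in\cF_{h+1}\}$. We can evaluate $\max_h\dim(\cG_h,\eps)$ on state-action pairs, or on the laws of $z_h$ under greedy policies of $\prod_h\cF_h$. The \emph{Bellman eluder dimension} $\dim_{BE}(\cF,\eps)$ of \citet{jin2021} is the smaller of the two values.

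\subsection{Algorithm Design}
Here $\iota=\log(KH\cN(\cF,1/K)/\delta)$, $\beta=C_1H^2\iota$ and $\Lambda=\ell=1$. On the data so far, define
\[\cL_h(f,f')=\sum_i\big(f(z_h^i)-r_h(z_h^i)-\max_af'(s_{h+1}^i,a)\big)^2.\]
Planner-B makes one call to the nested optimization oracle of GOLF. It maximizes $\max_aQ_1(s_1,a)$ over $Q\in\prod_h\cF_h$, subject to
\[\cL_h(Q_h,Q_{h+1})\le\inf_{f\in\cF}\cL_h(f,Q_{h+1})+\beta/9\quad\text{for all }h.\]
If $K<d\beta$, the algorithm plays one arbitrary policy throughout.

\subsection{Theoretical Guarantee}
\begin{thm}\label{thm:complete}
Let Assumption~\ref{as:complete} hold and let $d\ge\dim_{BE}(\cF,K^{-1/2})$. With probability $1-O(\delta)$, Algorithm~\ref{alg:main} with Planner-B has regret $O(H^2\sqrt{d\iota K})$ and makes $O(dH\log\log K)$ oracle calls and policy switches.
\end{thm}
The regret is that of \citet{jin2021} and of Theorem~3 of \citet{kong2021}, logarithmic factors included. The update count in the latter theorem depends on the ordinary eluder dimension, which can be much larger than $\dim_{BE}$. The $O(dH\log K)$ bound of \citet{xiong2023} is for the state-action version of $\dim_{BE}$, whereas ours covers both versions. The proof is in Appendix~\ref{pf:complete}.

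\section{Application to Linear MDPs}
In a linear MDP \citep{jin2020} there is a known map $\phi:\cS\times\cA\to\mathbb R^d$ with $\|\phi\|\le1$, and Assumption~\ref{as:closed} holds for
\[\cF=\{\theta^\top\phi:\|\theta\|\le B\},\qquad B=2H\sqrt d.\]
The eluder dimension of this class can be of order $d\log K$, so Theorem~\ref{thm:closed} does not give a doubly logarithmic count. A finer analysis of the same algorithm does. Here every regression and every bonus evaluation is a convex program in $d$ variables.

\begin{thm}\label{thm:linear}
There is an absolute constant $C$ with the following property. In a linear MDP with $K\ge(2dH\log(2/\delta))^{C}$, run the algorithm of Section~4 with $\Lambda=H$, $\ell=1$ and the linear bonus of Appendix~\ref{sec:bonus}. With probability $1-O(\delta)$,
\[\Reg(K)=O\Big(\sqrt{dH^3K\,(d\log K+\log(1/\delta))}\Big),\]
and the switching cost is $O(dH\log\log K)$.
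\end{thm}
The extra ingredient is that Planner-A adds twice the bonus needed for optimism. Consequently, once a promise is nearly accurate, \emph{every} near-optimal policy has small expected truncated bonus. This limits the later growth of the covariance determinant in the directions that matter. The proof is in Appendix~\ref{pf:linear}.

\begin{remark}[Optimality]
The minimax regret for linear MDPs is $\Omega(d\sqrt{H^3K})$ \citep{zhou2021}. \citet{qiao2022} prove that in tabular MDPs with $S\le A^{H/2}$, an algorithm that deploys deterministic policies and has regret $\widetilde O(\operatorname{poly}(S,A,H)\sqrt K)$ needs $\Omega(HSA\log\log K)$ switches. Tabular MDPs fall under all our settings with $d=SA$. So the worst-case switching costs in Theorems~\ref{thm:complete} and~\ref{thm:linear}, and in Theorem~\ref{thm:closed} with $\Lambda=1$, are optimal up to a constant among such algorithms.
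\end{remark}

\section{Discussions}
\subsection{Practical Impacts}
The deficit test reads only the planner's predicted value and the episode returns. It can therefore be wrapped around an existing optimistic method without access to its function class. We have not tested it experimentally.

\subsection{Limitations and Future Works}
Theorems~\ref{thm:closed} and~\ref{thm:linear} need $K$ to exceed a polynomial whose degree is large and has not been optimized. The algorithms take $K$ and an upper bound $d$ as inputs. We use a fixed initial state, as \citet{kong2021} do, whereas \citet{zhao2024} allow adversarial ones.

The eluder dimension may itself grow with $K$. For a class whose eluder dimension is as large as $d_{\rm gen}$, Theorem~\ref{thm:closed} does not improve the count of \citet{zhao2024}; we remove this effect only for linear MDPs. We do not know whether the term $\log\Lambda$ in Theorem~\ref{thm:closed} is necessary. Finally, our epochs end at data-dependent times, so the results do not cover batches scheduled in advance.

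\begin{thebibliography}{99}\small
\bibitem[Agarwal et~al.(2023)]{agarwal2023} A.~Agarwal, Y.~Jin, T.~Zhang. VO$Q$L: Towards optimal regret in model-free RL with nonlinear function approximation. COLT, 2023.
\bibitem[Azar et~al.(2017)]{azar2017} M.~G.~Azar, I.~Osband, R.~Munos. Minimax regret bounds for reinforcement learning. ICML, 2017.
\bibitem[Boone and Gaujal(2023)]{boone2023} V.~Boone, B.~Gaujal. The regret of exploration and the control of bad episodes in reinforcement learning. ICML, 2023.
\bibitem[Cesa-Bianchi et~al.(2013)]{cesa2013} N.~Cesa-Bianchi, O.~Dekel, O.~Shamir. Online learning with switching costs and other adaptive adversaries. NeurIPS, 2013.
\bibitem[Gao et~al.(2021)]{gao2021} M.~Gao, T.~Xie, S.~S.~Du, L.~F.~Yang. A provably efficient algorithm for linear Markov decision process with low switching cost. arXiv:2101.00494.
\bibitem[He et~al.(2023)]{he2023} J.~He, H.~Zhao, D.~Zhou, Q.~Gu. Nearly minimax optimal reinforcement learning for linear Markov decision processes. ICML, 2023.
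\bibitem[Hu et~al.(2026)]{hu2026} H.~Hu, J.~Qian, D.~Simchi-Levi. Model-based reinforcement learning with double oracle efficiency in policy optimization and offline estimation. arXiv:2605.00393.
\bibitem[Huang et~al.(2022)]{huang2022} J.~Huang, J.~Chen, L.~Zhao, T.~Qin, N.~Jiang, T.-Y.~Liu. Towards deployment-efficient reinforcement learning: Lower bound and optimality. ICLR, 2022.
\bibitem[Jiang et~al.(2017)]{jiang2017} N.~Jiang, A.~Krishnamurthy, A.~Agarwal, J.~Langford, R.~Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. ICML, 2017.
\bibitem[Jin et~al.(2020)]{jin2020} C.~Jin, Z.~Yang, Z.~Wang, M.~I.~Jordan. Provably efficient reinforcement learning with linear function approximation. COLT, 2020.
\bibitem[Jin et~al.(2021)]{jin2021} C.~Jin, Q.~Liu, S.~Miryoosefi. Bellman eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. NeurIPS, 2021.
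\bibitem[Kong et~al.(2021)]{kong2021} D.~Kong, R.~Salakhutdinov, R.~Wang, L.~F.~Yang. Online sub-sampling for reinforcement learning with general function approximation. arXiv, 2021.
\bibitem[Maillard et~al.(2013)]{maillard2013} O.-A.~Maillard, P.~Nguyen, R.~Ortner, D.~Ryabko. Optimal regret bounds for selecting the state representation in reinforcement learning. ICML, 2013.
\bibitem[Qiao et~al.(2022)]{qiao2022} D.~Qiao, M.~Yin, M.~Min, Y.-X.~Wang. Sample-efficient reinforcement learning with loglog(T) switching cost. ICML, 2022.
\bibitem[Russo and Van~Roy(2013)]{russo2013} D.~Russo, B.~Van~Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS, 2013.
\bibitem[Wang et~al.(2020a)]{wang2020} R.~Wang, R.~Salakhutdinov, L.~F.~Yang. Reinforcement learning with general value function approximation: Provably efficient approach via bounded eluder dimension. NeurIPS, 2020.
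\bibitem[Wang et~al.(2020b)]{wangrf2020} R.~Wang, S.~S.~Du, L.~F.~Yang, R.~Salakhutdinov. On reward-free reinforcement learning with linear function approximation. NeurIPS, 2020.
\bibitem[Wang et~al.(2021)]{wang2021} T.~Wang, D.~Zhou, Q.~Gu. Provably efficient reinforcement learning with linear function approximation under adaptivity constraints. NeurIPS, 2021.
\bibitem[Wei and Luo(2021)]{wei2021} C.-Y.~Wei, H.~Luo. Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. COLT, 2021.
\bibitem[Xiong et~al.(2023)]{xiong2023} N.~Xiong, Z.~Wang, Z.~Yang. A general framework for sequential decision-making under adaptivity constraints. arXiv:2306.14468.
\bibitem[Zhang et~al.(2020)]{zhang2020} Z.~Zhang, Y.~Zhou, X.~Ji. Almost optimal model-free reinforcement learning via reference-advantage decomposition. NeurIPS, 2020.
\bibitem[Zhang et~al.(2022)]{zhang2022} Z.~Zhang, Y.~Jiang, Y.~Zhou, X.~Ji. Near-optimal regret bounds for multi-batch reinforcement learning. NeurIPS, 2022.
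\bibitem[Zhao et~al.(2024)]{zhao2024} H.~Zhao, J.~He, Q.~Gu. A nearly optimal and low-switching algorithm for reinforcement learning with general function approximation. NeurIPS, 2024.
\bibitem[Zhou et~al.(2021)]{zhou2021} D.~Zhou, Q.~Gu, C.~Szepesv\'ari. Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. COLT, 2021.
\end{thebibliography}

\appendix
\section{Additional Notations and Concentration}
We use
\[n_t=|I_t|,\qquad\Delta_t=U_t-V^{\pi_t},\qquad e_h^k=\cE_h^t(x_h^k)^+\in[0,H+1]\quad(k\in I_t),\qquad\eps=\sqrt{d\beta\ell/K}.\]
The parameters satisfy
\begin{equation}\label{eq:ident}
K\eps=dLR,\qquad\beta\ell/\eps=LR.
\end{equation}
For a step-$h$ sample $i$, its noise is $\eta_i(V)=V(s_{h+1}^i)-P_hV(z_h^i)$. For fixed $V$, it has mean zero given the history up to $z_h^i$.

\begin{lem}\label{lem:conc}
Let $(X_i)$ be adapted. Each inequality below holds with probability $1-p$ for all partial sums at once.
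\begin{enumerate}
\item[(a)] If the $X_i$ are martingale differences and $\lambda>0$, then $\sum X_i\le\lambda\sum\nu_i+\log(1/p)/\lambda$. Here $\nu_i$ may be a predictable upper bound on $X_i^2$ (Hoeffding form). If $\lambda|X_i|\le1$, it may be the conditional variance (Bernstein form).
\item[(b)] If $X_i\in[0,a]$ has conditional mean $\mu_i$, then $\sum X_i\le2\sum\mu_i+a\log(1/p)$, and $\sum\mu_i\le2\sum X_i+2a\log(1/p)$.
\end{enumerate}
\end{lem}
\begin{proof}
Apply Ville's inequality to the exponential supermartingales. For (a), the conditional mean of $e^{\lambda X_i}$ is at most $e^{\lambda^2\nu_i}$. For (b), use $e^y\le1+2y$ and $e^{-y}\le1-y/2$ on $[0,1]$.
\end{proof}
We also use that a subset of a class with an $\alpha$-cover of size $m$ has a $2\alpha$-cover of size at most $m$ inside that subset.

\section{Computing the Bonus}\label{sec:bonus}
\paragraph{General classes.}
Suppose, as \citet{kong2021} do, that $\cF$ takes values in $[0,H+1]$ and that $\cS\times\cA$ has finite covering numbers for the metric $\sup_{f\in\cF}|f(z)-f(z')|$. Their Propositions~2 and~3 and Lemma~6 concern an adaptively generated, unweighted stream of $K'$ points and a radius $\beta'\in[1,K']$. They give the following with probability $1-\delta$ at all times.
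\begin{itemize}
\item The sub-sample has $\widetilde O(\dim_E(\cF)\log\cN(\cF))$ distinct points.
\item Its width at radius $\beta'$ lies between the widths of the full stream at radii $\beta'/100$ and $100\beta'$.
\item This width belongs to a fixed class of log-size $\widetilde O(\dim_E(\cF)\log\cN(\cF)\log\cN(\cS\times\cA))$.
\end{itemize}
All complexities here are taken at accuracy $\delta/\operatorname{poly}(K'H)$.

Feed a point of scale $c$ to this sampler $\lceil c_\infty/c\rceil$ times, so that $K'=K^2$ suffices. The squared norm of $g$ on the stream is then between $c_\infty\|g\|_\cZ^2$ and $2c_\infty\|g\|_\cZ^2$. Use one sampler with $\beta'=c_\infty\beta/100$ and one with $\beta'=c_\infty\beta_0/100$ for each $h$, each with failure probability $\delta/(2H)$. This gives Assumption~\ref{as:bonus} with $C_0=2\cdot10^4$. The sampler processes up to $\lceil c_\infty\rceil$ copies of each point, and all its optimization problems involve only the sub-sample.

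\paragraph{Linear classes.}
Let $\Psi=\sum_{(z,c)\in\cZ}\phi(z)\phi(z)^\top/c$. Round the entries of $\Psi+I/(16B^2)$ to multiples of $1/(16dB^2)$. The result $\widehat\Psi$ satisfies $\Psi\preceq\widehat\Psi\preceq\Psi+I/(8B^2)$. Return
\[b(z)=\max\{\theta^\top\phi(z):\|\theta\|\le2B,\ \theta^\top\widehat\Psi\theta\le\beta\}.\]
Since $\beta\ge1$, Assumption~\ref{as:bonus} holds with $C_0=2$ and $\log|\cB|=O(d^2\log(dBK))$.

Put $\Sigma=\Psi+\beta I/(4B^2)$. The feasible set for $w(\cdot;\cZ,\beta/2)$ contains $\{\|\theta\|_\Sigma^2\le\beta/2\}$. The feasible set for $w(\cdot;\cZ,\beta)$ lies in $\{\|\theta\|_\Sigma^2\le2\beta\}$. Hence
\begin{equation}\label{eq:ell}
\tfrac12\beta\|\phi(z)\|_{\Sigma^{-1}}^2\le b(z)^2\le2\beta\|\phi(z)\|_{\Sigma^{-1}}^2.
\end{equation}
The same holds with $\beta_0$ in place of $\beta$.

\section{Omitted Proofs}
\subsection{Proof of Theorem~\ref{thm:frame}}\label{pf:frame}
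The first lemma counts uncertain points when each epoch may contribute at most $M$ of them.

\begin{lem}\label{lem:count}
Let $X_1,X_2,\dots$ be finite multisets and let $\alpha>0$. Suppose each $x\in X_t$ has a witness $g\in\cG$ with $|g(x)|>\alpha$ and $\sum_{t'<t}\sum_{x'\in X_{t'}}g(x')^2\le\gamma$. Then for every real $M>0$,
\[\sum_t\min\{|X_t|,M\}\le\dim(\cG,\alpha)\,(2M+\gamma/\alpha^2).\]
\end{lem}
\begin{proof}
First let $M$ be an integer. Keep $\min\{|X_t|,M\}$ points of each $X_t$, and place them in order into $M+\lfloor\gamma/\alpha^2\rfloor$ initially empty lists.

Consider $x\in X_t$ with witness $g$. At most $M-1$ lists already contain a point of $X_t$. Among the others, at most $\lfloor\gamma/\alpha^2\rfloor$ have $\sum g^2>\alpha^2$. So some list has $\sum g^2\le\alpha^2$, and we append $x$ to it. By the definition of $\dim$, each list has length at most $\dim(\cG,\alpha)$. This gives the bound $\dim(\cG,\alpha)(M+\gamma/\alpha^2)$.

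For real $M\ge1$, use $\lceil M\rceil\le2M$. For $M<1$, multiply the bound for the value $1$ by $M$.
\end{proof}

Call epoch $t$ \emph{productive} if
\begin{equation}\label{eq:prod}
\sum_{k\in I_t}\sum_he_h^k\ge R/4\qquad\text{and}\qquad n_t\Delta_t\le2R.
\end{equation}
The next lemma reduces the analysis to counting productive epochs. It does not use the eluder dimension.

\begin{lem}\label{lem:reduce}
Assume \eqref{eq:req}, let $\ell\in[1,1+\log\Lambda]$, and fix a constant $C\ge1$. The following holds outside an event of probability $2\delta$. If (C1) holds and at most $CdHL$ epochs are productive, then there are $O(dHL)$ epochs and the regret is $O(H\sqrt{d\beta\ell K})$.
\end{lem}
\begin{proof}
Put $\iota_0=\log(K/\delta)$. From \eqref{eq:req} we get $L\le3\iota_0$ and $K\ge dHL$, so $n_{\max}\le2K/(dHL)$. We also get
\[R\ge\frac{\beta\Lambda}L\ge\frac{C_1H^2\iota_0}L\ge2(H+1),\qquad\frac{R^2}{8n_{\max}H^2}\ge\frac{\beta}{16HL}\ge\frac{C_1\iota_0}{16L}.\]
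Call an epoch \emph{regular} if
\[\Big|\sum_{k\in I_t}(J_k-V^{\pi_t})\Big|\le R/4\qquad\text{and}\qquad n_t\Delta_t\le2\sum_{k\in I_t}\sum_he_h^k+R/4.\]
By \eqref{eq:tele}, $\sum_he_h^k\in[0,2H^2]$ has conditional mean at least $\Delta_t$. Apply the maximal Hoeffding inequality and Lemma~\ref{lem:conc}(b). Given the past, an epoch is irregular with probability at most
\[p=2e^{-R^2/(8n_{\max}H^2)}+e^{-R/(16H^2)}\le3e^{-C_1\iota_0/(16L)}\le\tfrac14e^{-\iota_0/L}.\]

Every epoch ends with deficit at most $R+H+1$. A regular epoch whose deficit reaches $R$ therefore has $3R/4\le n_t\Delta_t\le2R$, and so it is productive. An epoch whose deficit does not reach $R$ is the last one or has length $n_{\max}$, and there are at most $dHL+1$ of these. Under the hypothesis, then, at most $N_0=\lceil(C+1)dHL+1\rceil$ epochs are regular.

Let $N$ be the number of epochs. If $N\ge2N_0$, at least $N_0$ of the first $2N_0$ epochs are irregular. The latter event has probability at most $4^{N_0}p^{N_0}\le e^{-\iota_0N_0/L}\le\delta$.

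Finally, by (C1) and Azuma's inequality, outside another event of probability $\delta$ the regret is at most
\[\sum_t\sum_{k\in I_t}(U_t-J_k)+\sum_k(J_k-V^{\pi^k})\le2NR+H\sqrt{K\iota_0}=O(H\sqrt{d\beta\ell K}).\qedhere\]
\end{proof}

\paragraph{Levels.}
Let $u_0=16$, $\rho_j=u_j^{1/4}$ and $u_{j+1}=u_j\rho_j$, so that $\log_2\rho_j=(5/4)^j$. Consider a sample $(k,h)$, and write $e=e_h^k$ and $c=c_h^k$. It is \emph{light} if $e\le16\eps c$. It has \emph{level} $j$ if
\[u_j<e/(\eps c)\le u_{j+1}.\]
Since $e/(\eps c)\le2H\sqrt K\le K$, only $O(\log\log K)$ levels occur. By (C3) and \eqref{eq:ident}, the light samples have total error $\sum e\le400KH\eps=400dHLR$.

\begin{proof}[Proof of Theorem~\ref{thm:frame}]
Split the samples of step $h$ and level $j$ into \emph{cells} according to the interval $[a,a\rho_j)$, $a\in\{1,\rho_j,\rho_j^2,\dots\}$, that contains their scale. By (C3), the number of nonempty cells for this $(h,j)$ is at most $m_j=2+(4/5)^j\log_2(3\Lambda)$. Summing over the levels that occur,
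\[\sum_jm_j=O(L),\qquad\sum_jm_j/\rho_j=O(\ell).\]

Fix a cell. Its errors satisfy $\eps au_j<e\le\bar e$, where $\bar e=\eps au_j\rho_j^2$. Let $X_t$ consist of its test points from epoch $t$, and let $S_t$ be their total error. By (C2), Lemma~\ref{lem:count} applies with $\alpha=\eps au_j/3\ge K^{-1/2}$ and $\gamma=\beta a\rho_j$. Taking $M=R/\bar e$ gives
\[\sum_t\min\{S_t,R\}\le\bar e\sum_t\min\{|X_t|,M\}\le d\Big(2R+\frac{9\beta\rho_j^3}{\eps u_j}\Big)=d\Big(2R+\frac{9\beta}{\eps\rho_j}\Big).\]

In a productive epoch, the light error plus the sum over cells of $\min\{S_t,R\}$ is at least $R/4$. If $N_1$ epochs are productive, it follows from \eqref{eq:ident} that
\[N_1R/4\le400dHLR+O\big(dH(LR+\beta\ell/\eps)\big)=O(dHLR).\]
Lemma~\ref{lem:reduce} finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:closed}}\label{pf:closed}
The three lemmas in this subsection hold under the hypotheses of Theorem~\ref{thm:closed}. They also hold for a linear MDP of dimension $d$ when $K$ is large. We work on the event of Assumption~\ref{as:bonus}. Since $K$ is large, $H\xi\le1$, so $H_1\le H+1$ and $H_h\le H$ for $h\ge2$.

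The regression targets are $0$, $W_h$, $\bar V_h$, $\bar V_h^2/H$ and $V_h$, with $h\ge2$. Each is given by a fixed $O(1)$-Lipschitz formula in at most two members of $\cF$ and two members of $\cB$. Let $\cV$ be the deterministic class of all functions that these formulas can produce. Its members take values in $[0,H]$, and it has an $O(K^{-2})$-cover of log-size $O(\Gamma)$.

For $V\in\cV$ put $g=\widehat\cT_hV-\cT_hV$. Closedness gives $g\in\cF-\cF$, and optimality of $\widehat\cT_hV$ gives
\begin{equation}\label{eq:basic}
\|g\|_{\cZ_h}^2\le2\sum_ig(z_h^i)\eta_i(V)/c_h^i.
\end{equation}
Replacing $g$ and $V$ by points of $O(K^{-2})$-covers changes either side, or any of its sub-sums, by $O(B/K)=O(1)$.

For fixed $g$ and $V$, apply the Hoeffding form of Lemma~\ref{lem:conc}(a) with $\lambda=1/(16H^2)$. After a union bound over the covers and $h$, the sum in \eqref{eq:basic} is at most $\|g\|_{\cZ_h}^2/16+O(H^2\Gamma)$. So with probability $1-\delta$, at all times,
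\begin{equation}\label{eq:crude}
\|\widehat\cT_hV-\cT_hV\|_{\cZ_h}^2\le\beta_0/C_0\qquad\text{for all $h$ and $V\in\cV$.}
\end{equation}
The datasets only grow. Hence, from the moment a bonus $b_h^0$ is computed, we always have
\begin{equation}\label{eq:point}
|\widehat\cT_hV-\cT_hV|\le b_h^0,\qquad|\widehat P_hV-P_hV|\le2b_h^0\qquad(V\in\cV).
\end{equation}

\subsubsection{Analysis of the Warm-Up}
\begin{lem}\label{lem:warm}
With probability $1-O(\delta)$, the warm-up leaves its loop after $O(dH)$ rounds and at most $\sqrt K$ episodes, and its output has the following properties.
\begin{enumerate}
\item[(i)] $\bar Q_h\ge\cT_h\bar V_{h+1}+\xi$.
\item[(ii)] At settled pairs, $b_h^0\le1/\Gamma$, $P_h(\bar V_{h+1}-V_{h+1}^*)\le1/\Gamma$ and $\VV_h\bar V_{h+1}\le c_hH^2/\Lambda$.
\item[(iii)] $\EE_\pi\sum_hc_h(z_h)\le12H$ for every policy $\pi$.
\end{enumerate}
\end{lem}
\begin{proof}
By \eqref{eq:point}, in each pass of the loop,
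\begin{equation}\label{eq:Y}
\min\{H,P_hW_{h+1}+b_h^0\}\le Y_h\le P_hW_{h+1}+5\min\{H,b_h^0\}.
\end{equation}

\emph{Number of rounds.} If a round is played with policy $\pi$, then $\xi<W_1(s_1)\le5\sum_h\EE_\pi\min\{H,b_h^0(z_h)\}$. Put $\alpha=\xi/(10H)$. Then some $h$ has $\Pr_\pi(b_h^0(z_h)>\alpha)\ge\xi/(10H^2)$, and we charge the round to this $h$. Let $M=K^{1/4}\xi/(20H^2)$. By a Chernoff bound, the round contains at least $M$ step-$h$ points with $b_h^0>\alpha$, except with probability $e^{-M/4}\le\delta/K$. Since $K$ is large,
\[M\alpha^2=K^{5/32}/(2000H^4)\ge K^{1/8}\beta_0c_\infty,\qquad\alpha\ge K^{-1/2}.\]
In the eluder case, Lemma~\ref{lem:count} with $\gamma=\beta_0c_\infty$ shows that each $h$ is charged at most $3d$ times.

In the linear case, use \eqref{eq:ell} with radius $\beta_0$ and the inequality $\det(I+X)\ge1+\tr X$ for $X\succeq0$. Each charge multiplies the step-$h$ determinant $\det\Sigma$ by at least $1+M\alpha^2/(2\beta_0c_\infty)\ge K^{1/8}/2$. Its total growth is at most $(1+4B^2K)^d$, so each $h$ is charged $O(d)$ times.

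In both cases the warm-up uses $O(dHK^{1/4})\le\sqrt K$ episodes.

\emph{Property (i).} This follows from \eqref{eq:point} and $\cT_h\bar V_{h+1}+\xi\le1+H_{h+1}+\xi=H_h$.

\emph{Property (ii).} We claim that $\bar V_h-V_h^*\le2W_h+(H+1-h)\xi$. Assume this for $h+1$. We have $\bar Q_h\le\cT_h\bar V_{h+1}+2b_h^0+\xi$ and $\bar Q_h\le H_h$, so
\[\bar Q_h-Q_h^*\le2\min\{H,P_hW_{h+1}+b_h^0\}+(H+1-h)\xi\le2Y_h+(H+1-h)\xi.\]
This proves the claim by backward induction. At a settled pair, \eqref{eq:Y} gives $P_hW_{h+1}+b_h^0\le1/(4\Gamma)$. Together with $H\xi\le1/(2\Gamma)$, this proves the first two bounds in (ii). At such a pair, \eqref{eq:point} also gives $|v_h-\VV_h\bar V_{h+1}|\le6Hb_h^0\le H\le H^2/\Lambda$. Therefore
\begin{equation}\label{eq:c}
1+\Lambda\VV_h\bar V_{h+1}/H^2\le c_h\le3+\Lambda\VV_h\bar V_{h+1}/H^2,
\end{equation}
which proves the third bound.

\emph{Property (iii).} By (i), $\bar V_h(s_h)\ge P_h\bar V_{h+1}(z_h)\ge0$. Shifting the index and telescoping gives
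\begin{align*}
\EE_\pi\sum_h\VV_h\bar V_{h+1}(z_h)&\le\EE_\pi\sum_h\big[\bar V_h(s_h)^2-(P_h\bar V_{h+1}(z_h))^2\big]\\
&\le2(H+1)\,\EE_\pi\sum_h\big[\bar V_h(s_h)-P_h\bar V_{h+1}(z_h)\big]\le8H^2.
\end{align*}
By \eqref{eq:Y}, $W_h(s_h)\ge Y_h(z_h)\ge P_hW_{h+1}(z_h)$, so $\EE_\pi Y_h(z_h)\le W_1(s_1)\le\xi$. Thus $z_h$ is unsettled with probability at most $4\Gamma\xi\le1/c_\infty$. With \eqref{eq:c}, the expected sum of scales is at most $3H+8\Lambda+H\le12H$.
\end{proof}

\subsubsection{Analysis of the Optimistic Planning}
\begin{lem}\label{lem:fine}
With probability $1-O(\delta)$, at all times after the warm-up,
\[\|\widehat\cT_hV-\cT_hV\|_{\cZ_h}^2\le\beta/C_0\]
for all $h$ and all $V\in\cV$ with $V_{h+1}^*\le V\le\bar V_{h+1}$.
\end{lem}
\begin{proof}
We split the sum in \eqref{eq:basic} into three parts. To each we apply Lemma~\ref{lem:conc}(a) with a $\lambda$ for which $\lambda\nu_i\le g(z_h^i)^2/(16c_h^i)$. Each part is then at most $\|g\|_{\cZ_h}^2/16$ plus the cost of the union bound.

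\emph{Samples of scale $c_\infty$.} These include all warm-up samples. Use the Hoeffding form with $\lambda=c_\infty/(16H^2)$ and the deterministic covers of $\cF-\cF$ and $\cV$. The cost is $O(\Gamma/\lambda)=O(H^2/\Lambda)$.

The other samples are settled and were collected after the warm-up. For them we condition on a warm-up outcome satisfying Lemma~\ref{lem:warm}, which fixes $\bar V$, $b^0$ and $c_h(\cdot)$. By \eqref{eq:point}, it suffices to treat
\[\{g\in\cF-\cF:|g|\le b_h^0\}\qquad\text{and}\qquad\{V\in\cV:V_{h+1}^*\le V\le\bar V_{h+1}\}.\]
We take covers inside these two sets. In particular $|g|\le1/\Gamma$ on the samples in question. Write $\eta_i(V)=\eta_i(\bar V_{h+1})+\eta_i(V-\bar V_{h+1})$. Both terms are at most $H$ in absolute value.

\emph{The noise $\eta_i(\bar V_{h+1})$.} Its variance is at most $c_h^iH^2/\Lambda$ by Lemma~\ref{lem:warm}(ii). Use the Bernstein form with $\lambda=\Lambda/(16H^2)$, which is allowed because $\lambda H/\Gamma\le1$. The union bound is over $g$ and $h$ only, so the cost is $O(\iota/\lambda)=O(H^2\iota/\Lambda)$.

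\emph{The noise $\eta_i(V-\bar V_{h+1})$.} Its variance is at most $HP_h(\bar V_{h+1}-V_{h+1}^*)\le H/\Gamma$. Use the Bernstein form with $\lambda=\Gamma\Lambda/(16H^2)$. The bound $\lambda H/\Gamma\le1/16$ verifies both the range condition and the variance condition. The cost is $O(\Gamma/\lambda)=O(H^2/\Lambda)$.

Now \eqref{eq:basic} gives $\|g\|_{\cZ_h}^2\le\frac38\|g\|_{\cZ_h}^2+O(H^2\iota/\Lambda)$. This proves the lemma when $C_1$ is large enough.
\end{proof}

\begin{lem}\label{lem:plan}
Let $b_h^t$ be the bonuses of epoch $t$. With probability $1-O(\delta)$, for all $t$ and $h$,
\begin{gather}
\min\{\xi,b_h^t\}\le\cE_h^t\le3b_h^t\quad\text{on }\cS\times\cA,\label{eq:res}\\
\sum_{k\in I_t}\sum_{h'}c_{h'}^k\le24Hn_t+O(Hc_\infty\iota).\label{eq:csum}
\end{gather}
Moreover, (C1)--(C3) hold with $x_h^k=z_h^k$ and $\cG_h=\cF-\cF$.
\end{lem}
\begin{proof}
Suppose $V_{h+1}^*\le V_{h+1}^t\le\bar V_{h+1}$, which is true for $h=H$. Lemma~\ref{lem:fine} gives
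\[\cT_hV_{h+1}^t+b_h^t\le\widehat\cT_hV_{h+1}^t+2b_h^t\le\cT_hV_{h+1}^t+3b_h^t.\]
Lemma~\ref{lem:warm}(i) gives $\bar Q_h\ge\cT_hV_{h+1}^t+\xi$. These imply \eqref{eq:res} and $Q_h^*\le Q_h^t\le\bar Q_h$. The induction therefore continues, and it yields (C1).

Condition (C2) follows from \eqref{eq:res} and $b_h^t\le w(\cdot;\cZ_h,\beta)$, since dropping the warm-up data only increases the width.

For the scales, use Lemma~\ref{lem:warm}(iii) and Lemma~\ref{lem:conc}(b), with a union bound over the first episode of an interval. The scales in any $n$ consecutive episodes after the warm-up then sum to at most $24Hn+O(Hc_\infty\iota)$. This gives \eqref{eq:csum}. It also gives (C3), because $K$ is large and settled scales are at most $2+\Lambda\le3\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:closed}]
Requirement \eqref{eq:req} holds since $K$ is large. By Lemma~\ref{lem:plan} and Theorem~\ref{thm:frame}, the episodes after the warm-up form $O(dHL)$ epochs and have regret $O(H^2\sqrt{d\iota\ell K/\Lambda})$. The warm-up adds $O(dH)$ policies and at most $H\sqrt K$ regret. Each pass of the warm-up loop, the construction of $\bar Q$ and $c_h$, and each planner call use $O(H)$ regressions.
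\end{proof}

\subsection{Proof of Theorem~\ref{thm:complete}}\label{pf:complete}
If $K<d\beta$, the regret is at most $HK\le H\sqrt{d\beta K}$ and there is no switch. Otherwise \eqref{eq:req} holds. We verify (C1) and (C2) by the concentration argument of \citet{jin2021}.

For $f\in\cF$ and $f'\in\cF_{h+1}$, put $g=f-\cT_hf'$. Then
\[\cL_h(f,f')-\cL_h(\cT_hf',f')=\sum_ig(z_h^i)^2-2\sum_ig(z_h^i)\,\eta_i\big(\max_af'(\cdot,a)\big).\]
Apply the Hoeffding form of Lemma~\ref{lem:conc}(a) with $\lambda=1/(4H^2)$ to the last sum, and Lemma~\ref{lem:conc}(b) to $\sum_ig(z_h^i)^2$. Take a union bound over $h$ and $O(1/K)$-covers; the rounding error is $O(H)$. With probability $1-\delta$, at all times and for all $h,f,f'$,
\begin{align}
\cL_h(f,f')-\cL_h(\cT_hf',f')&\ge\tfrac12\sum_ig(z_h^i)^2-\beta/9,\label{eq:g1}\\
\sum_i\EE_{\pi^i}\big[g(z_h)^2\big]&\le2\sum_ig(z_h^i)^2+\beta/9.\label{eq:g2}
\end{align}
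Inequality \eqref{eq:g1} with $f'=Q_{h+1}^*$ shows that $Q^*$ is always feasible, so (C1) holds.

By completeness, $\cT_hQ_{h+1}^t\in\cF$. Feasibility of $Q^t$ and \eqref{eq:g1} then give $\sum_i\cE_h^t(z_h^i)^2\le4\beta/9$, summed over the earlier epochs. By \eqref{eq:g2} and Jensen's inequality, $\sum_i(\EE_{\pi^i}\cE_h^t(z_h))^2\le\beta$ as well. So (C2) holds for both kinds of test points, with all scales equal to $1$ and with $g=\cE_h^t\in\cG_h$. Condition (C3) is immediate. Apply Theorem~\ref{thm:frame} to the kind of test points that attains $\dim_{BE}$.\qed

\subsection{Proof of Theorem~\ref{thm:linear}}\label{pf:linear}
Here $\iota=O(d\log K+\log(1/\delta))$ and $\Gamma=O(d^2\log K+\log(1/\delta))$, so the hypothesis makes $K$ large. Thus Lemmas~\ref{lem:warm} and~\ref{lem:plan} apply. Since $\ell=1$ and $\beta=C_1H\iota$, Lemma~\ref{lem:reduce} gives the theorem once we show that $O(dHL)$ epochs are productive. We use the levels of Appendix~\ref{pf:frame}. By \eqref{eq:ident}, $R\eps/\beta=1/L$.

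\paragraph{Step 1: Small errors matter only when the promise is accurate.}
In a productive epoch $t$, discard the samples with $e\le\Delta_tc/(400H)$. By \eqref{eq:prod}, \eqref{eq:csum} and $0\le\Delta_t\le H+1$, their total error is at most
\[\big(48R+O(Hc_\infty\iota)\big)/400\le R/8,\]
because $K$ is large. Call an epoch \emph{$j$-accurate} if $\Delta_t\le400H\eps u_{j+1}$. This property is determined when the epoch begins. A surviving sample of level $j$ has $\Delta_t<400He/c\le400H\eps u_{j+1}$, so it lies in a $j$-accurate epoch. Let $\tau_j$ be the first $j$-accurate epoch; levels without one can be ignored.

\paragraph{Step 2: Most surviving samples had a small bonus already in epoch $\tau_j$.}
Let $t$ be $j$-accurate. Apply \eqref{eq:tele} to $Q^{\tau_j}$ and the policy $\pi_t$, and use \eqref{eq:res} and $V^{\pi_{\tau_j}}\le V^*\le U_t$. This gives
\[\EE_{\pi_t}\sum_h\min\{\xi,b_h^{\tau_j}(z_h)\}\le U_{\tau_j}-V^{\pi_t}\le\Delta_{\tau_j}+\Delta_t\le800H\eps u_{j+1}.\]
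The sum inside the expectation lies in $[0,1]$. By Lemma~\ref{lem:conc}(b), with probability $1-\delta$, for all $j$,
\[\sum_{t\ j\text{-accurate}}\ \sum_{k\in I_t}\sum_h\min\{\xi,b_h^{\tau_j}(z_h^k)\}\le1600KH\eps u_{j+1}+O(\iota)=O(KH\eps u_{j+1}).\]
Now discard the surviving level-$j$ samples with $\min\{\xi,b_h^{\tau_j}(z_h^k)\}>eu_{j+1}^2$. Their total error over all levels is $O(KH\eps\sum_j1/u_{j+1})=O(dHLR)$.

Call the samples that have a level, lie in a productive epoch and survive both steps \emph{kept}. We claim that a kept sample of level $j$ satisfies
\begin{equation}\label{eq:kept}
b_h^{\tau_j}(z_h^k)\le eu_{j+1}^5.
\end{equation}
This is clear if $b_h^{\tau_j}(z_h^k)\le\xi$. Otherwise $\xi\le eu_{j+1}^2$. Since $e\le\eps c_\infty u_{j+1}$, we then have $\xi^2\le\eps c_\infty\cdot eu_{j+1}^5$. For large $K$ we have $b_h^{\tau_j}\le2B\le\xi^2/(\eps c_\infty)$, and \eqref{eq:kept} follows.

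\paragraph{Step 3: A determinant argument within one level.}
Fix $(h,j)$. Let $\Sigma_t$ be the step-$h$ matrix in \eqref{eq:ell} at the start of epoch $t$. For $t\ge\tau_j$, let $S_t$ be the total error of the kept samples of step $h$ and level $j$ in epoch $t$. With sums over these samples, define
\[y_t=\min\{1,S_t/R\},\qquad D_t=\frac{Ry_t}{S_t}\sum\frac{\phi\phi^\top}{c},\qquad A_t=\Sigma_{\tau_j}+\sum_{\tau_j\le t'<t}D_{t'},\]
where $D_t=0$ if $S_t=0$. Since $Ry_t\le S_t$, we have $A_t\preceq\Sigma_t$.

For each of these samples, \eqref{eq:ell}, \eqref{eq:res} and \eqref{eq:kept} give
\[\frac{\|\phi\|_{A_t^{-1}}^2}c\ge\frac{e^2}{18\beta c}\ge\frac{e\,\eps u_j}{18\beta},\qquad\frac{\|\phi\|_{\Sigma_{\tau_j}^{-1}}^2}c\le\frac{2e^2u_{j+1}^{10}}{\beta c}\le\frac{2e\,\eps u_{j+1}^{11}}\beta.\]
Put $\gamma=u_j/(18L)$ and $\kappa=36u_j^{13}$. Sum over the samples and use $R\eps/\beta=1/L$ and $u_{j+1}^{11}\le u_j^{14}$. This yields
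\[\tr(A_t^{-1}D_t)\ge\gamma y_t,\qquad\tr(\Sigma_{\tau_j}^{-1}D_t)\le\kappa\gamma y_t.\]
The first inequality gives $\det A_{t+1}/\det A_t\ge1+\gamma y_t\ge(1+\gamma)^{y_t}$. Let $y=\frac1d\sum_ty_t$. By the second inequality and the AM--GM inequality, the total growth of the determinant is at most $(1+\kappa\gamma y)^d$. If $y\ge2$, Bernoulli's inequality now gives
\[(1+\gamma)^y\le1+\kappa\gamma y\le2\kappa(1+\gamma y/2)\le2\kappa(1+\gamma)^{y/2}.\]
In all cases, therefore,
\[y\le2+\frac{2\log(2\kappa)}{\log(1+\gamma)}.\]
If $u_j\ge(18L)^2$, then $\gamma\ge\sqrt{u_j}$ and $y=O(1)$. There are $O(L)$ such levels. For the other levels, $1/\log(1+\gamma)\le1+1/\gamma$ gives $y=O((1+L/u_j)\log u_j)$. Since $\log u_j$ grows geometrically, these bounds sum to $O(\log(2L)+L)=O(L)$. Hence $\sum_j\sum_ty_t=O(dL)$ for each $h$.

\paragraph{Step 4: Counting.}
In a productive epoch, error at least $R/8$ remains after Step~1. So the light error, the error discarded in Step~2, and $R$ times the sum of $y_t$ over all $(h,j)$ add up to at least $R/8$. Summed over epochs, each of these three quantities is $O(dHLR)$. Thus $O(dHL)$ epochs are productive.

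Lemma~\ref{lem:reduce} now gives $O(dH\log\log K)$ epochs and regret $O(\sqrt{d\iota H^3K})$. The warm-up adds $O(dH)$ switches and at most $H\sqrt K$ regret.\qed

\end{document}
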